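# The Limits of Buyout Price Optimization with Multiple Rent-to-Own Inventory Slots

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A rent-to-own firm with $I$ inventory slots chooses one path of buyout prices for agreements of term $T$. Armaghan, Çakanyıldırım, Frazelle and Rajamani optimize this path under an approximation that treats the slots as independent. We ask how well it can be optimized in their exact model. **Methodology/results:** We take valuations that have finite support and may vary during the agreement, and we measure profit before holding cost. For every fixed $I\ge2$, every fixed $\delta>0$ and Poisson demand with any fixed positive rational mean, earning a fraction $1-T^{-\delta}$ of the optimal profit is NP-hard. Conversely, when the optimal profit is positive, any fixed fraction $1-\varepsilon$ can be earned in polynomial time, for any number of slots and any demand distribution. The algorithm is randomized, and it is deterministic for fixed $I$. For two slots, we identify exactly which demand distributions make the problem hard. We also construct batch-demand instances in which every path that is optimal for a target utilization earns at most $4/5+o(1)$ of the optimal profit. **Managerial implications:** When slots share demand, the timing of buyouts matters as well as the average rental duration. A better estimate of the agreement initiation probability cannot, in general, recover the profit lost by ignoring this timing.

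**Key words:** rent-to-own, price path optimization, loss systems, hardness of approximation, approximation schemes

---

## 1. Introduction

In a rent-to-own (RTO) agreement, the renter pays a periodic fee and receives a buyout offer in every period. Buyout prices thus determine both the revenue from an agreement and the date on which its inventory slot can serve someone else.

Armaghan, Çakanyıldırım, Frazelle and Rajamani (hereafter ACFR) formulate the resulting pricing problem. For one slot, they fix the utilization, find the best price path for it, and then search over utilizations. With several slots, the exact model is a large Markov chain, which they call the Grand Markov Chain (GMC). They replace it with an independence approximation and reuse the single-slot method. Their numerical tests on small systems show little loss.

Three questions remain. (i) Would a better approximation of the GMC make pricing by utilization near-optimal in general? (ii) Is the size of the GMC the only obstacle to exact optimization? (iii) How close to the true optimum can a polynomial-time algorithm get? We answer the first two in the negative. For the third, we show that the problem has a polynomial-time approximation scheme but, unless P = NP, no fully polynomial one (FPTAS).

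**Related Literature:** Work on reusable resources mostly prices the start of a rental. Besbes et al. (2022) and Elmachtoub and Shi (2023) show that, for regular valuations, static prices earn at least $15/19$ of the optimal dynamic revenue. The latter paper also computes the best static prices efficiently, and Balseiro et al. (2023) compute the best stock-dependent prices by convex programming. These computations rely on the insensitivity of the Erlang loss system, whose occupancy depends on service times only through their mean (Sevast'yanov 1957). Insensitivity is known to fail for other arrival processes (Wolff 1977, Davis et al. 1995, Klimenok et al. 2005). We show what its failure in the discrete-time GMC implies for optimization.

Papadimitriou and Tsitsiklis (1999) prove hardness for state-dependent control of queueing networks, and Vlassis et al. (2012) do so for controllers that cannot observe the state. Those reductions design the network or the transition matrices. Ours uses as few as two identical slots and designs only the rental agreement. We know of no earlier hardness result or approximation scheme for the exact RTO problem.

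Several of our tools are borrowed. Assigning service times in order of admission is a classical coupling (Sonderman 1979). Our comparison with independent slots is a Markov chain perturbation argument in the spirit of Schweitzer (1968). Geometric grids for monotone functions appear in Birgé (1987), and enumeration of logarithmically short guesses appears in Chekuri and Khanna (2005). Encoding a graph by integers with distinct differences is also a standard device.

**Approach and Contributions:** We first show that pricing by utilization can lose a fifth of the profit under batch demand, whatever formula is used for the initiation probability (Proposition 1). We then derive the exact throughput of two slots (Proposition 2). Besides the mean duration, it involves one further statistic of the duration distribution.

Our main result is that this statistic can encode a graph. With age-dependent two-point valuations, the problem has no FPTAS for any fixed $I\ge2$ unless P = NP (Proposition 3). This holds under Poisson demand, which ACFR use in their case study, even though the GMC has polynomial size for fixed $I$. For two slots, our condition on demand is necessary as well as sufficient (Proposition 4).

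Finally, we give an approximation scheme for the exact problem with finitely supported valuations and positive optimal profit (Proposition 5). It replaces the utilization by a short summary of the whole duration distribution. Its randomized version never constructs the GMC.

The model is in §2. We study pricing by utilization in §3, hardness in §4 and the approximation scheme in §5, and we conclude in §6. All proofs are in the Appendix.

## 2. The Multi-Slot Model

We use the model of ACFR (§2 and §6), but index an agreement by its *age* $t\in[1:T-1]$, which is their rental state $T-t$. Here $[a:b]$ denotes the integers from $a$ to $b$.

A renter pays the fee $s$ to start. At age $t$, he returns the item with probability $1-\rho$. Otherwise he buys it at the price $p_t\in[s,(T-t)s]$ if his valuation $V_t$ is at least $p_t$, and he pays $s$ and continues if it is not. Valuations are independent across ages and renters. Each sale costs the firm $c>s$.

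Let $x_t=\mathrm P(V_t\ge p_t)$ for $t\le T-2$. The final payment transfers ownership, so we set $p_{T-1}=s$ and $x_{T-1}=1$. The *duration* $\tau$ is the age at which the agreement ends. Its tail, the probability of a sale at age $t$, the mean duration and the expected profit per agreement are

$$S_t=\mathrm P(\tau\ge t)=\prod_{j<t}\rho(1-x_j),\quad h_t=\rho x_tS_t,\quad m=\sum_tS_t,\quad R=sm+\sum_th_t(p_t-c).\tag{1}$$

Equivalently, $m=m_1$ and $R=R_1$, where $m_T=R_T=0$ and

$$m_t=1+\rho(1-x_t)m_{t+1},\qquad R_t=s+\rho x_t(p_t-c)+\rho(1-x_t)R_{t+1}.\tag{2}$$

Demands in different periods are independent copies of $D$. When $N$ of the $I$ slots are idle, $\min\{D,N\}$ of them, chosen uniformly, start agreements, and the remaining demand is lost. An agreement started in period $a$ holds its slot during $[a:a+\tau]$. We assume $q=\mathrm P(D\ge1)>0$.

Let $A_n(\tau)$ be the expected number of agreements started in $n$ periods when all slots are initially idle. The *throughput* is $\theta(\tau)=\lim_nA_n(\tau)/n$. By Wald's identity, the profit rate of the GMC under the path $\boldsymbol p$ is

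$$\Pi(\boldsymbol p)=\theta(\tau(\boldsymbol p))\,R(\boldsymbol p).$$

The *exact pricing problem* is to attain $\Pi^*=\max_{\boldsymbol p}\Pi(\boldsymbol p)$. Holding cost does not depend on the path and is excluded.

An instance lists $s$, $c$, $\rho$, the distribution of $\min\{D,I\}$ and a finitely supported valuation distribution for each age. Its size is therefore at least of order $I+T$. All data are rational, except that Proposition 3 also permits a fixed irrational demand distribution. Raising a price without changing $x_t$ cannot lower profit. Hence the only *candidate prices* at age $t$ are $(T-t)s$ and the feasible support points of $V_t$.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $d_0,\ d_1,\ d_2$ | $\mathrm P(D=0)$, $\mathrm P(D=1)$, $\mathrm P(D\ge2)$ |
| $q,\ \chi,\ \sigma$ | $1-d_0$, $\ d_1/(2q)$, $\ qd_1/2-d_0d_2$ |
| $m,\ R$ | Mean duration and profit per agreement |
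| $\gamma$ | $1/(1+qm)$, the idleness of a slot that faces demand alone |
| $\theta,\ \Pi$ | Throughput and profit rate of the GMC |

For $I=1$, price paths are the deterministic stationary policies of a unichain Markov decision process. Linear programming then solves the problem exactly (Puterman 1994, Chapter 8).

The next lemma compares throughputs without solving the GMC. It allows any nonnegative integer-valued durations, whether or not they come from a price path.

**Lemma 1.** *Let $n$ and $K$ be positive integers.*

*(i) The limit $\theta(\tau)$ exists, and $\theta(\tau)\le A_n(\tau)/n$.*

*(ii) If $\tau'$ is stochastically smaller than $\tau$, then $\theta(\tau')\ge\theta(\tau)$.*

*(iii) $\theta(\tau+\lfloor\tau/K\rfloor)\ge\frac K{K+1}\theta(\tau)$.*

*(iv) If $\xi$ is Bernoulli with mean $\beta>0$ and independent of $\tau$, then $\theta(\tau)\ge\beta\,\theta(\xi\tau)$.*

*(v) If $\mathbb E[\tau-j\mid\tau\ge j]\le B$ for all $j\ge0$ with $\mathrm P(\tau\ge j)>0$, then $\theta(\tau)\ge A_n(\tau)/(n+IB)$.*

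*(vi) If $\tau$ is as in (v) and $\mathrm P(\tau\ne\tau')\le\zeta$ under some coupling, then $\theta(\tau)\ge(1-IB/n-nI\zeta)\,\theta(\tau')$.*

## 3. Limits of Pricing by Utilization

Call a path *utilization-optimal* if it maximizes $R$ among the paths with the same mean duration. The utilization constraint of ACFR fixes precisely the mean duration (their Proposition 2). Every exact solution of their inner pricing problem is therefore utilization-optimal. This remains true if the independence approximation is replaced by any other formula for the initiation probability in terms of inventory and utilization.

**Proposition 1 (Loss from Pricing by Utilization).** *There are instances indexed by $n$, with $I=2n$ and $D\in\{0,n\}$, in which $\Pi^*>0$ and every utilization-optimal path earns at most $(4/5+o(1))\Pi^*$.*

In these instances, two paths have the same mean duration and almost the same profit per agreement. Under one, all renters in a batch buy together, and the firm is often out of stock. Under the other, most renters buy at once and a few stay until payoff, so the number of items on rent is nearly constant.

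To see what utilization omits, consider one slot that faces demand alone. Its state is $0$ when it is idle and is the age of its agreement otherwise. Let $Q$ be its transition matrix, restricted to the states reachable from $0$, and define

$$u_n=Q^n(0,0),\qquad \mathcal E=q^{-2}\sum_{n\ge0}(u_n-u_{n+1})^2.$$

Thus $\mathcal E$ measures how much the idle probability oscillates before it settles at $\gamma$.

**Proposition 2 (Throughput of Two Slots).** *If $I=2$ and $Q$ is aperiodic, then*

$$\theta=2q\gamma\left(1-\frac{\chi\gamma^2}{1-\chi+\chi\gamma^2+\sigma\mathcal E}\right).\tag{3}$$

The statistic $\mathcal E$ drops out exactly when $d_1\sigma=0$, as it does for uniform demand on $\{0,1,2\}$. It never drops out for Poisson demand with mean $\mu>0$, because then

$$\sigma=e^{-\mu}(1+e^{-\mu})\big(\mu/2-\tanh(\mu/2)\big)>0.$$

## 4. Hardness of the Exact Pricing Problem

For fixed $I$, the GMC has at most $T^I$ states, so a given path can be evaluated in polynomial time. Finding a good path is nevertheless hard. We call a demand distribution *computable* if $d_0$ and $d_1$ can be found to accuracy $1/n$ in time polynomial in $n$. Poisson distributions with rational means qualify.

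**Proposition 3 (Hardness with Two or More Slots).** *Fix $I\ge2$, $\delta>0$ and a computable demand distribution with $d_1\sigma\ne0$. It is NP-hard to find a path with $\Pi(\boldsymbol p)\ge(1-T^{-\delta})\Pi^*$. This holds even when $\Pi^*>0$, each $V_t$ takes at most two values, and all agreement data are ratios of polynomially bounded integers. In particular, there is no FPTAS unless P = NP.*

The proof uses long rentals with rare buyouts. Three slots are then seldom idle together, and the two-slot interaction governs any fixed number of slots.

**Lemma 2.** *Fix $I\ge2$ and the demand distribution. Consider agreements with no term, with $\rho=1-1/M$, with $x_t=0$ for $t>L\ge1$, and with $\sum_tx_t\le1/4$. Let $\pi$ be the long-run probability that two given slots are both idle. If $M/L$ is sufficiently large, then*

$$\theta=qI\gamma\big[1-(I-1)\chi\pi+O(L^3/M^3)\big],\qquad(1-\chi+\sigma\mathcal E)\,\pi=\gamma^2+O(L^3/M^3).$$

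*All constants depend only on $I$ and the demand distribution.*

When $\mathcal E$ is expanded in the buyout probabilities, its cubic term counts triples of buyout ages in which one age is the sum of the other two, up to a fixed shift. We assign ages to the vertices and edges of a graph so that each edge forms such a triple with its endpoints. The firm chooses the vertex ages at which it offers an acceptable price. The quadratic terms fix the number of such ages, and the cubic term rewards the edges among them.

*Remark 1.* Proposition 3 also holds if price paths must be nonincreasing.

For two slots, the condition on demand cannot be weakened.

**Proposition 4 (Dichotomy for Two Slots).** *Fix $I=2$ and rational $d_0,d_1,d_2$, and suppose P $\ne$ NP. The exact pricing problem, on instances with $\Pi^*>0$, has an FPTAS if and only if $d_1\sigma=0$.*

## 5. Dynamic Programming Approach for the Exact Problem

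We now attach to each path a *signature* that nearly determines its throughput. Fix an integer $K\ge8$. Let $t_0=1$ and $t_{i+1}=t_i+\lfloor t_i/K\rfloor+1$, keeping the points below $T$. Since $t_{i+1}\ge(1+1/K)t_i$, there are $O(K\log T)$ such points.

Put $\lambda=1-1/(KT)$ and $\zeta=(KIT)^{-2}$. Let $\bar Z$ be the least multiple of $T$ with $\lambda^{\bar Z}\le\zeta$, so that $\bar Z/T=O(K\log(KIT))$. For a given path, let $w_t$ be the largest integer in $[0:\bar Z]$ with $\lambda^{w_t}\ge\rho(1-x_t)$, and set

$$Z_1=0,\qquad Z_{t+1}=\min\{\bar Z,\,Z_t+w_t\}.$$

The signature of the path is the sequence $(\lfloor Z_{t_i}/T\rfloor)_i$. It is nondecreasing, and both its length and its range are $O(K\log(KIT))$. Hence there are only $(KIT)^{O(K)}$ signatures.

**Lemma 3.** *If two paths with durations $\tau$ and $\tau'$ have the same signature, then $\theta(\tau')\ge(1-5/K)\theta(\tau)$.*

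For each signature, a dynamic program with state $(t,Z_t)$ finds the path of highest $R$. We then estimate the throughputs of these paths and select the most profitable one. Profit per agreement is never rounded, so cancellation between revenue and replacement cost causes no difficulty.

**Proposition 5 (Approximation Scheme).** *Let $\varepsilon\in(0,1)$, and consider an instance as in §2 with $\Pi^*>0$. A randomized algorithm finds a path with $\Pi(\boldsymbol p)\ge(1-\varepsilon)\Pi^*$ with probability at least $2/3$. Its running time is $(IT/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the input size. For fixed $I$, the algorithm can be made deterministic.*

## 6. Conclusion

The exact RTO pricing problem changes character when a second slot is added. With finitely supported valuations and positive optimal profit, any constant relative error is still achievable in polynomial time. Under Poisson demand, relative error $T^{-\delta}$ is NP-hard. Under batch demand, pricing by utilization can lose a constant fraction of the profit.

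These are worst-case results, and they are consistent with the accuracy that ACFR observe in their examples. Our hard instances have very long terms and age-dependent valuations, and our scheme is not designed for practical speed. We do not know whether hardness persists with stationary valuations, or whether $4/5$ is the worst ratio for utilization-optimal paths.

## References

Armaghan M, Çakanyıldırım M, Frazelle AE, Rajamani D (n.d.) Buyout price optimization in the rent-to-own business. Working paper, The University of Texas at Dallas.

Balseiro SR, Ma W, Zhang W (2023) Dynamic pricing for reusable resources: The power of two prices. arXiv:2308.13822.

Besbes O, Elmachtoub AN, Sun Y (2022) Static pricing: Universal guarantees for reusable resources. *Operations Research* 70(2):1143–1152.

Birgé L (1987) On the risk of histograms for estimating decreasing densities. *Annals of Statistics* 15(3):1013–1022.

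Chekuri C, Khanna S (2005) A polynomial time approximation scheme for the multiple knapsack problem. *SIAM Journal on Computing* 35(3):713–728.

Davis JL, Massey WA, Whitt W (1995) Sensitivity to the service-time distribution in the nonstationary Erlang loss model. *Management Science* 41(6):1107–1116.

Elmachtoub AN, Shi J (2023) The power of static pricing for reusable resources. arXiv:2302.11723.

Ibarra OH, Kim CE (1975) Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22(4):463–468.

Karp RM (1972) Reducibility among combinatorial problems. *Complexity of Computer Computations* (Plenum), 85–103.

Klimenok V, Kim CS, Orlovsky D, Dudin A (2005) Lack of invariant property of the Erlang loss model in case of MAP input. *Queueing Systems* 49:187–213.

Papadimitriou CH, Tsitsiklis JN (1999) The complexity of optimal queuing network control. *Mathematics of Operations Research* 24(2):293–305.

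Puterman ML (1994) *Markov Decision Processes* (Wiley).

Schweitzer PJ (1968) Perturbation theory and finite Markov chains. *Journal of Applied Probability* 5(2):401–413.

Sevast'yanov BA (1957) An ergodic theorem for Markov processes and its application to telephone systems with refusals. *Theory of Probability and Its Applications* 2(1):104–112.

Sonderman D (1979) Comparing multi-server queues with finite waiting rooms, I: Same number of servers. *Advances in Applied Probability* 11(2):439–447.

Vlassis N, Littman ML, Barber D (2012) On the computational complexity of stochastic controller optimization in POMDPs. *ACM Transactions on Computation Theory* 4(4):12.

Wolff RW (1977) The effect of service time regularity on system performance. Report ORC 77-7, University of California, Berkeley.

## Appendix: Proofs

**Proof of Lemma 1:** Fix demands $D_1,D_2,\dots$ and durations $\tau_1,\tau_2,\dots$. A *schedule* is a nondecreasing sequence of start periods $a_k\in\{1,2,\dots,\infty\}$ such that, for each $t$, at most $D_t$ of the $a_k$ equal $t$ and at most $I$ of the intervals $[a_k,a_k+\tau_k]$ contain $t$. If the RTO system gives duration $\tau_k$ to the $k$th agreement it starts, it produces a schedule $a^*$.

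**Claim 1.** *By any period, $a^*$ has started at least as many agreements as any schedule $a$.*

*Proof.* Let $C^*(t)$ and $C(t)$ be the two counts, and suppose $t$ is the first period with $C(t)>C^*(t)$. Then $a_k^*\le a_k\le t$ for all $k\le C^*(t)$. Also,
$$C^*(t)-C^*(t-1)<C(t)-C(t-1)\le D_t,$$
so the RTO system loses demand in period $t$. Hence $I$ of its intervals contain $t$. The corresponding intervals of $a$ also contain $t$. So does interval $C^*(t)+1$ of $a$, which starts at $t$. This gives $I+1$ intervals, a contradiction. $\diamond$

Now let the durations be iid and independent of the demands. Whether agreement $k$ has started by a given period depends only on the demands so far and on $\tau_1,\dots,\tau_{k-1}$. The number started equals $k$ or not according to these demands and $\tau_1,\dots,\tau_k$. In particular, the unused durations remain iid and independent of the past.

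(i) The agreements started after period $n$ form a schedule for the later demands and the unused durations. Claim 1 gives $A_{n+n'}\le A_n+A_{n'}$, and Fekete's lemma applies.

(ii) Couple the durations so that $\tau'_k\le\tau_k$. A schedule for $(\tau_k)$ is then a schedule for $(\tau_k')$.

(iii) The map $\phi(t)=t+\lfloor t/K\rfloor$ is strictly increasing and superadditive. Run the $\tau$-system on the demands $D_{\phi(1)},D_{\phi(2)},\dots$, and let $a_k$ be its start periods. Since $\phi(a_k)+\phi(\tau_k)\le\phi(a_k+\tau_k)$, the periods $\phi(a_k)$ form a schedule for the durations $\phi(\tau_k)$ and the original demands. Hence $A_{\phi(n)}(\phi(\tau))\ge A_n(\tau)$. Divide by $\phi(n)$ and let $n\to\infty$.

(iv) Toss a coin $\xi_k$ for each agreement. Give the agreement duration $\tau_j$ if its coin is the $j$th success, and duration $0$ if its coin fails. This generates the $\xi\tau$-system. Deleting the failures leaves a schedule for $(\tau_j)$. Claim 1 and Wald's identity give $A_n(\tau)\ge\beta A_n(\xi\tau)$.

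(v) Run the system for $n$ periods, refuse demand until all slots are idle, and repeat. At most $I$ agreements hold slots in period $n$. Given the history, each has expected remaining duration at most $B$. A cycle therefore has expected length at most $n+IB$. Apply the renewal-reward theorem and Claim 1.

(vi) Use iid copies of the coupling and common demands. The two systems agree through period $n$ unless some agreement started by the $\tau'$-system by then has $\tau_k\ne\tau_k'$. This has probability at most $\zeta A_n(\tau')$. At most $nI$ agreements start, so $A_n(\tau)\ge(1-nI\zeta)A_n(\tau')$. Now use (i) and (v). $\square$

**Proof of Proposition 1:** For $n\ge5$, let $I=2n$, $T=n^2-n+2$, $\rho=s=1$ and $c=2$. Demand is $n$ with probability $1/n$ and is $0$ otherwise. Put $v=2n+2<T-n$. Let $V_1=v$ with probability $1-1/n$ and $V_1=0$ otherwise. Let $V_n=v$, and let all other valuations be $0$.

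A path *makes an offer* at age $1$ or $n$ if its price there is at most $v$. The best offer price is $v$, so four cases remain.

*No offer.* Here $\tau=T-1$, $R=T-2$ and $\theta\le I/T$. Thus $\Pi\le2n$.

*Both offers.* Here $m<2$, $R\le2n+2$ and $\theta\le\mathbb ED=1$. Thus $\Pi\le2n+2$.

*Late offer only.* Here $\tau=n$ and $R=3n$. Agreements run in at most two batches of size $n$, and the state is the set of their ages. Give weight $1$ to the empty set, $1/(n-1)$ to each singleton in $[1:n]$, and $1/(n(n-1))$ to each pair. Direct substitution shows that these weights satisfy the balance equations. All slots are therefore on rent with probability $(n-1)/(5n-3)$, and
$$\Pi=3n\,\frac{4n-2}{5n-3}=(12/5+o(1))n.$$

*Early offer only.* Here $S_1=1$ and $S_t=1/n$ for $t\in[2:T-1]$. Thus $m=n$ and $R=3n-2-1/n$. By comparison with the late offer, no such path is utilization-optimal.

It remains to bound the throughput in the last case. Assign a duration to every customer, including those who are lost. In any period after $T$, the number of items on rent is at most $Y=\sum_tY_t$, where $Y_t$ counts the customers who arrived $t$ periods earlier with duration at least $t$. The $Y_t$ are independent, $\mathbb EY=n$, and
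$$\operatorname{Var}Y\le\sum_t(S_t+nS_t^2)\le3n.$$
An arriving batch starts at least $n-(Y-n)^+$ agreements. Hence $\theta\ge1-\sqrt{3/n}$ and $\Pi^*\ge(3-o(1))n$. $\square$

**Proof of Proposition 2:** We first derive an identity for any $I\ge2$ and any finite single-slot chain $Q$. Let $X=(X_1,\dots,X_I)$ be the slot states under the long-run average distribution from the all-idle state. This distribution is stationary and exchangeable. Let $N$ be the number of idle slots, and let $\pi=\mathrm P(X_1=X_2=0)$.

Given $N$, let $\alpha_N$ be the probability that a given idle slot starts an agreement, and let $\beta_N$ be the probability that two given idle slots both do. Then $\alpha_1=q$, $\alpha_2=q-d_1/2$ and $\beta_2=d_2$. Set $\alpha_0=q$ and $\Lambda=\mathbb E[N(q-\alpha_N)]$. We have $\theta=q\,\mathbb EN-\Lambda$, and Little's law gives $I-\mathbb EN=\theta m$. Therefore

$$\theta=\gamma(qI-\Lambda),\qquad \mathrm P(X_1=0)=\gamma+\frac{(1-\gamma)\Lambda}{qI}.\tag{4}$$

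Define $f_n(j)=Q^n(j,0)-\gamma$ and $\Delta_n=f_n(0)-f_n(1)$. Since $f_{n+1}(0)=f_n(0)-q\Delta_n$, we have $\mathcal E=\sum_n\Delta_n^2$.

**Claim 2.** *If $Q$ is aperiodic, then*

$$\pi-\gamma^2-\frac{2\gamma(1-\gamma)\Lambda}{qI}=\mathbb E\,\Psi(X),\tag{5}$$

*where $\Psi$ is symmetric in slots 1 and 2 and*

$$\Psi(X)=\begin{cases}0,&X_1\ne0,\ X_2\ne0,\\ (q-\alpha_N)\sum_n\Delta_nf_{n+1}(X_2),&X_1=0,\ X_2\neq0,\\ (q-\alpha_N)\big((1-\gamma)^2/q+q\mathcal E\big)+(\beta_N-q^2)\mathcal E,&X_1=X_2=0.\end{cases}$$

*When $N=2$, the last expression equals $\chi(1-\gamma)^2-\sigma\mathcal E$.*

*Proof.* Let $X'$ be the next state, and define
$$\Psi(X)=\sum_{n\ge0}\Big(\mathbb E[f_n(X_1')f_n(X_2')\mid X]-f_{n+1}(X_1)f_{n+1}(X_2)\Big).$$
The $f_n$ decay geometrically. By stationarity, $\mathbb E\Psi$ telescopes to $\mathbb E[f_0(X_1)f_0(X_2)]$. By (4), this is the left side of (5).

A slot on rent moves according to $Q$, independently of the other slots. An idle slot $i$ has $X_i'\in\{0,1\}$ and $f_n(X_i')=f_n(0)-X_i'\Delta_n$. These facts give the first two cases. In the third case, the $n$th summand is
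$$2(q-\alpha_N)f_n(0)\Delta_n+(\beta_N-q^2)\Delta_n^2.$$
Summing $f_n(0)^2-f_{n+1}(0)^2=2qf_n(0)\Delta_n-q^2\Delta_n^2$ over $n$ gives $2\sum_nf_n(0)\Delta_n=(1-\gamma)^2/q+q\mathcal E$. For $N=2$, use $\sigma=q^2-d_2-qd_1/2$. $\diamond$

For $I=2$, we have $\Lambda=d_1\pi=2q\chi\pi$, and the middle case vanishes because $\alpha_1=q$. Thus (5) becomes $\pi(1-\chi+\chi\gamma^2+\sigma\mathcal E)=\gamma^2$. Substituting in (4) proves (3). $\square$

**Proof of Lemma 2:** Merge all ages above $L$ into one state, called *old*. Call the other states, including the idle state, *young*. The chain $Q$ is then finite. It is aperiodic because durations $1$ and $2$ are both possible.

Let $h(z)=\sum_th_tz^t$ and $S(z)=\sum_tS_tz^{t-1}$. From $S_{t+1}=\rho S_t-h_t$, we get $S(z)=(1-h(z))/(1-\rho z)$. With $H=h(1)\le1/4$, it follows that $m=M(1-H)$ and $\gamma=\Theta(1/M)$.

The renewal equation gives $\sum_nu_nz^n=1/(1-d_0z-qz\,\mathbb Ez^\tau)$, and $\mathbb Ez^\tau=1-(1-z)S(z)$. Put
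$$b(z)=\frac{qz}{1-d_0z},\qquad a(z)=1-b(z)=\frac{1-z}{1-d_0z}.$$
Then

$$W(z):=1-qz\sum_n\Delta_nz^n=(1-z)\sum_nu_nz^n=\frac1{1+qzS(z)}=\frac{a+b/(qM)}{1-bh+b/(qM)}.\tag{6}$$

Norms and inner products of power series refer to their coefficient sequences. Since $\|b\|_1=1$ and $\|h\|_1\le1/4$, expanding the denominator in (6) gives $\|W\|_1=O(1)$. Hence $\sum_n|\Delta_n|=O(1)$ and $\Psi=O(1)$.

Under the stationary distribution of $Q$, each young state has mass at most $\gamma$, so the old state has mass at least $1/2$. Stationarity then gives $Q^n(\text{old},0)\le2\gamma$, that is,

$$|f_n(\text{old})|\le\gamma\quad\text{for all }n.\tag{7}$$

Let $\nu_j$ be the probability that $j$ given slots are all young, with $\nu_0=1$ and $\nu_j=0$ for $j>I$. Whatever the other slots do, a young slot is old $L+1$ periods later with probability at least $q/(2I)$. Indeed, if it is idle, it starts at once with probability at least $q/I$, and an agreement survives the interval with probability at least $3/4-(L+1)/M\ge1/2$.

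An old slot can be young $L+1$ periods later only if its current renter returns the item. These events are independent across old slots, and each has probability at most $(L+1)/M$. By stationarity,
$$\nu_j\le\Big(1-\frac q{2I}\Big)\nu_j+\sum_{i<j}\binom ji\nu_i\Big(\frac{L+1}M\Big)^{j-i}.$$
Induction on $j$ gives $\nu_j=O((L/M)^j)$.

For $N\le2$, we have $N(q-\alpha_N)=d_1\binom N2$. Hence $\Lambda=\binom I2d_1\pi+O(\nu_3)$, and (4) gives the first assertion.

The left side of (5) is $\pi-\gamma^2+O(\gamma\nu_2)$. On the right, the states in which only slots 1 and 2 are idle contribute $\pi(\chi-\sigma\mathcal E)+O(\gamma\nu_2+\nu_3)$. In any other state with $\Psi\ne0$, either three slots are young, or two slots are idle and one of slots 1 and 2 is old. The former states contribute $O(\nu_3)$. By (7), the latter contribute $O(\gamma\nu_2)$. This proves the second assertion. $\square$

**Proof of Proposition 3:** We reduce from CLIQUE (Karp 1972). We are given a graph $G$ on $[1:n]$ with $g$ edges and an integer $k\in[1:n]$. Let $e(U)$ be the number of edges inside a vertex set $U$. We may assume that $n$ is large and $\delta\le1$. Implied constants do not depend on $G$, $k$ or $U$.

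*Construction.* With $a$ and $b$ as in (6), let $\psi(j)=\langle z^jab,ab^2\rangle$ for $j\in\mathbb Z$. On the unit circle,
$$\sum_j\psi(j)z^j=(ab)(1/z)\,(ab^2)(z).$$
This function is not identically zero, but it vanishes at $z=1$. So $\psi$ takes both signs. Fix $j_0$ with $\sigma\psi(j_0)>0$. It depends only on the demand distribution. Set
$$\eta=n^{-9},\quad L=10n^4,\quad M=n^{40},\quad T=2n^{\lceil108/\delta\rceil},\quad\rho=1-1/M,\quad s=1,\quad c=T/2.$$

Give vertex $i$ the label $\ell_i=6n^3+i+2ni^2\in(6n^3,9n^3]$. Give edge $\{i,j\}$, where $i<j$, the label
$$\ell_j-\ell_i=(j-i)\big(1+2n(i+j)\big)<3n^3.$$
This difference determines $j-i$, by reduction modulo $2n$, and then $i+j$. Different pairs therefore have different differences. To label $\ell$, assign the age $n\ell-j_0\le L$.

At an edge age, the valuation is $T$ with probability $\eta$ and $0$ otherwise. At a vertex age, it is $v$ with probability $\eta$ and $0$ otherwise, where $v\in(1,T-L)$ is chosen below. All other valuations are $0$.

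Under every path, $x_t=\eta$ at edge ages. Let $U$ be the set of vertices whose ages have prices at most $v$. Then $x_t=\eta$ at those ages, and $x_t=0$ at all remaining ages below $T-1$. Thus $U$ determines the distribution of $\tau$. A best path $\boldsymbol p^U$ for $U$ charges $v$ at the ages of $U$ and $T-t$ at every other age $t$. Call the edge ages and the ages of $U$ *active*. Their number is $r=g+|U|\le n^2$.

*Removing the term.* An agreement reaches the final payment with probability at most $\rho^{T-1}=O(e^{-M})$. If we let it continue instead until the item is returned, $R$ changes by $O(M^{-2})$. By Lemma 1(ii) and (vi), with $B=M$ and horizon $M^6$, the throughput changes by a factor $1+O(M^{-5})$. These errors are absorbed in (10) below. From now on, $m$, $h$, $\gamma$, $\mathcal E$ and $R$ refer to the agreement with no term, to which Lemma 2 applies.

Let $\hat h$ be the polynomial whose coefficient at the $i$th active age is $\eta(1-\eta)^{i-1}$ and whose other coefficients are $0$. Since $h_t=\rho^t\hat h_t$, we have $\|h-\hat h\|_1\le L/M$. Note that $\|\hat h\|_2$ depends on $U$ only through $r$.

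**Claim 3.** *Let $\mathcal E_0=1/(q(2-q))$. There is a number $C_G\in[0,n^4]$, independent of $U$, such that*

$$q^2(\mathcal E-\mathcal E_0)=\|ab\|_2^2\,\|\hat h\|_2^2+2\psi(j_0)\eta^3\big(C_G+2e(U)\big)+O(\eta^3/n).\tag{8}$$

*Proof.* By (6), $W$ is within $O(L/M)$ of $\sum_{i\ge0}ab^i\hat h^i$ in the $\ell^1$ norm. Also, $\|\hat h\|_1^4\le n^8\eta^4=\eta^3/n$. Thus
$$1+q^2\mathcal E=\|W\|_2^2=\sum_{i+j\le3}\langle ab^i\hat h^i,ab^j\hat h^j\rangle+O(\eta^3/n).$$
The term $i=j=0$ is $\|a\|_2^2=1+q^2\mathcal E_0$.

The coefficients of $ab^i$ decay geometrically for $i\le3$. Hence $\langle z^tab^i,z^{t'}ab^j\rangle$ is exponentially small in $|t-t'|$. Active ages are at least $n-|j_0|$ and are at least $n$ apart. So the terms with exactly one of $i,j$ equal to $0$ are exponentially small in $n$. Up to a similar error, the term $i=j=1$ is $\|ab\|_2^2\|\hat h\|_2^2$.

The two remaining terms sum to
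$$2\sum_{t,t',t''}\hat h_t\hat h_{t'}\hat h_{t''}\,\psi(t-t'-t'').$$
If the three ages have labels $\ell,\ell',\ell''$, then $t-t'-t''=n(\ell-\ell'-\ell'')+j_0$. Up to an exponentially small error, only triples with $\ell=\ell'+\ell''$ contribute. There are at most $n^4$ of them, and each has $\hat h_t\hat h_{t'}\hat h_{t''}=\eta^3(1+O(n^2\eta))$.

A sum of two vertex labels exceeds every label. A sum of two edge labels is below every vertex label, so let $C_G$ count the triples made of edge labels only. Finally, $\ell_i$ plus an edge label is a label only if it equals some $\ell_j$, and then the edge is $\{i,j\}$. Each edge inside $U$ therefore gives two ordered triples, and there are no others. $\diamond$

Put $\kappa=1-\chi+\sigma\mathcal E$ and $\kappa_0=1-\chi+\sigma\mathcal E_0$. Substituting the definitions gives $\kappa_0=1/(2-q)$, and (8) gives $\kappa-\kappa_0=O(n^2\eta^2)$. Define
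$$c_0=\frac{(I-1)\chi}{q^2}>0,\qquad c_1=\frac{4\sigma\psi(j_0)}{q^2\kappa_0^2}>0,\qquad c_2=\frac{\sigma\|ab\|_2^2}{q^2\kappa_0^2},$$
where $\|ab\|_2^2=2q/(2-q)^3$. Also define
$$y^*=1+\eta\Big(g+k-\frac{c_2\kappa_0}2\Big),\qquad\omega=\frac1q+\frac{2c_0y^*}{\kappa_0M}.$$

*Choice of $v$.* Edge ages precede vertex ages. Hence the sums $H_0=\sum h_t$ and $R_0=\sum h_t(T-t-c)$ over edge ages do not depend on $U$ or $v$. They satisfy $H_0\le n^{-7}$ and $0\le R_0\le H_0T/2$. By (1) and $H=1-m/M$,
$$R=m+R_0+(v-c)(1-m/M-H_0).$$
Choose $v-c=(\omega-R_0)/(1-H_0+\omega/M)$. Then $-Tn^{-7}\le v-c\le O(1)$, so $v\in(1,T-L)$, and

$$R=C(m+\omega),\qquad\text{where }C=1-(v-c)/M\ge1/2.\tag{9}$$

In the actual instance, we replace $v$ by a multiple of $M^{-2}$ within $M^{-2}$ of it. This takes polynomial time and changes $R$ by at most $M^{-2}$. All agreement data are now ratios of polynomially bounded integers.

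*Profit.* Let $y=qM\gamma=M/(m+1/q)$. Lemma 2 and (9) give
$$\theta=\frac{Iy}M\Big[1-\frac{c_0y^2}{\kappa M^2}+O\Big(\frac{L^3}{M^3}\Big)\Big],\qquad R=\frac{CM}y\Big[1+\frac{2c_0y^*y}{\kappa_0M^2}+O(M^{-3})\Big].$$
Since $L^3/M=O(\eta^3/n)$, multiplication yields

$$\Pi(\boldsymbol p^U)=CI\Big[1+\frac{c_0}{M^2}\Big(\frac{(y^*)^2}{\kappa_0}+J(U)+O(\eta^3/n)\Big)\Big],\tag{10}$$

where
$$J(U)=-\frac{(y-y^*)^2}{\kappa_0}+y^2\Big(\frac1{\kappa_0}-\frac1\kappa\Big).$$
In particular, $\Pi^*>0$.

We have $y=y_r+O(L/M)$, where $y_r=(1-\eta)^{-r}=1+r\eta+O(n^4\eta^2)$. Also, $1/\kappa_0-1/\kappa=\sigma(\mathcal E-\mathcal E_0)/\kappa_0^2+O(n^4\eta^4)$. Hence (8) gives

$$J(U)=\Gamma(r)+c_1\eta^3e(U)+O(\eta^3/n),\tag{11}$$

where
$$\Gamma(r)=-\frac{(y_r-y^*)^2}{\kappa_0}+y_r^2\Big(c_2\|\hat h\|_2^2+\frac{c_1\eta^3C_G}2\Big)$$
depends on $U$ only through its size. By the choice of $y^*$,
$$\Gamma(r)=-\frac{\eta^2}{\kappa_0}\Big(|U|-k+\frac{c_2\kappa_0}2\Big)^2+c_2r\eta^2+O(n^6\eta^3)=\Gamma_0-\frac{\eta^2}{\kappa_0}(|U|-k)^2+O(\eta^2/n^3),$$
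with $\Gamma_0$ independent of $U$.

Since $\eta^3e(U)=o(\eta^2)$, every set of size $k$ has a value of $J$ higher by $\Omega(\eta^2)$ than every set of another size. Among sets of size $k$, (11) shows that a set with fewer edges has a value lower by at least $c_1\eta^3/2$. By (10), if $U$ is not a densest set of size $k$, every path that induces $U$ loses a fraction $\Omega(\eta^3/M^2)=\Omega(n^{-107})$ of $\Pi^*$.

This loss exceeds $T^{-\delta}\le n^{-108}$. A path that earns $(1-T^{-\delta})\Pi^*$ therefore reveals a densest set of size $k$. That set is a clique exactly when $G$ has a clique of size $k$. Finally, an FPTAS run with $\varepsilon=1/T$ would find such a path in polynomial time. $\square$

**Proof of Remark 1:** Replace $v$ at the age of vertex $i$ by $v_i=v-iM^{-3}$. This changes $R$ by at most $M^{-2}$, which (10) absorbs. Charge $v_i$ at that age if $i\in U$, and $v_i+M^{-3}/2$ otherwise. Set $p_1=T-1$, and set $p_t=\min\{p_{t-1},T-t\}$ at all other ages. This path is nonincreasing and is a best path for $U$. The restriction therefore leaves the optimum unchanged. $\square$

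**Proof of Proposition 4:** If $d_1\sigma\ne0$, apply Proposition 3. Suppose $d_1\sigma=0$. Then
$$\theta=\frac{2q\gamma(1-\chi)}{1-\chi+\chi\gamma^2}.$$
For $d_1=0$, this follows from (4) with $\Lambda=0$. For $d_1>0=\sigma$, we have $d_0>0$, so $Q$ is aperiodic and (3) applies. Since $\chi\le1/2$, differentiation gives $d\log\theta/d\log\gamma\in[0,1]$. Hence $d\log\theta/d\log m\in[-1,0]$.

We now use trimming in the manner of Ibarra and Kim (1975). Build paths backward by (2), extending each retained tail by every candidate price. At each age, group the values $m_t\in[1,T]$ into geometric intervals of ratio $1+\varepsilon/T$, and retain one tail of highest $R_t$ in each group. The coefficients in (2) are nonnegative. By induction, some retained path has $R\ge R(\boldsymbol p^*)>0$ and $m\le e^\varepsilon m(\boldsymbol p^*)$, where $\boldsymbol p^*$ is optimal. The best retained path thus earns at least $(1-\varepsilon)\Pi^*$. The running time is polynomial in the input size and $1/\varepsilon$. $\square$

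**Proof of Lemma 3:** By the definition of $w_t$, we always have $S_t\le\lambda^{Z_t}$. If $Z_t<\bar Z$, we also have $S_t\ge\lambda^{Z_t+T}$. Put $\beta=1-2/K\le\lambda^{2T}$, and use primes for the second path. If the common $i$th entry of the signature is $\bar Z/T$, then $S'_{t_i}\le\zeta$. Otherwise $Z_{t_i}<\bar Z$ and $Z'_{t_i}>Z_{t_i}-T$, so $S'_{t_i}\le S_{t_i}/\beta$.

Define $\tau^{(1)}$ by $\mathrm P(\tau^{(1)}\ge t)=\min\{1,S_t/\beta\}$ for $t\ge1$. If $\xi$ is an independent Bernoulli variable with mean $\beta$, then $\xi\tau^{(1)}$ is stochastically smaller than $\tau$. Lemma 1(ii) and (iv) give $\theta(\tau^{(1)})\ge\beta\theta(\tau)$.

Let $\tau^{(2)}=\tau^{(1)}+\lfloor\tau^{(1)}/K\rfloor$. Lemma 1(iii) gives $\theta(\tau^{(2)})\ge(1-3/K)\theta(\tau)$. Each $t\in[1:T-1]$ lies in some interval $[t_i:t_i+\lfloor t_i/K\rfloor]$, and then
$$\mathrm P(\tau^{(2)}\ge t)\ge\mathrm P(\tau^{(1)}\ge t_i)\ge S'_{t_i}-\zeta\ge S'_t-\zeta.$$

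Couple $\tau^{(2)}$ and $\tau'$ through their quantiles, and let $\tau^{(3)}=\min\{\tau^{(2)},\tau'\}$. Then $\theta(\tau^{(3)})\ge\theta(\tau^{(2)})$ and $\mathrm P(\tau^{(3)}\ne\tau')\le T\zeta$. Lemma 1(vi), with $B=T$ and $n=KIT$, gives $\theta(\tau')\ge(1-2/K)\theta(\tau^{(3)})$. Combining these bounds proves the lemma. $\square$

**Proof of Proposition 5:** Let $K=\lceil8/\varepsilon\rceil$. For each signature, run backward induction on the states $(t,Z_t)$, deleting the states that disagree with the signature at some $t_i$. At each state, maximize the expression for $R_t$ in (2) over the candidate prices that have a feasible continuation. Since $\rho(1-x_t)\ge0$, this finds a path of highest $R$ with that signature whenever one exists. There are at most $T(\bar Z+1)$ states.

The path found for the signature of an optimal path $\boldsymbol p^*$ has $R\ge R(\boldsymbol p^*)>0$. By Lemma 3, it earns at least $(1-5/K)\Pi^*$.

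For each path found, we compute an estimate $\hat\theta$ with

$$(1-1/K)\,\theta\le\hat\theta\le(1+1/K)^2\,\theta.\tag{12}$$

Suppose first that $qT\le1/K$. All slots are idle after $T$ periods without demand, so $(1-1/K)\,\mathbb E\min\{D,I\}\le\theta\le\mathbb E\min\{D,I\}$. We take $\hat\theta=\mathbb E\min\{D,I\}$.

Otherwise, let $n=KIT$. Lemma 1(i) and (v) give $\theta\le A_n/n\le(1+1/K)\theta$. The number of agreements started in $n$ periods lies in $[0,nI]$ and has mean at least $q>1/(KT)$. By Hoeffding's inequality and a union bound, polynomially many simulations per path estimate every $A_n$ to relative error $1/K$, with probability at least $2/3$. For fixed $I$, we instead compute $A_n$ exactly from the transition matrix of the GMC.

Return the path that maximizes $\hat\theta R$. By (12), it earns at least
$$\frac{(1-1/K)(1-5/K)}{(1+1/K)^2}\,\Pi^*\ge(1-8/K)\Pi^*\ge(1-\varepsilon)\Pi^*.$$
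There are $(KIT)^{O(K)}$ signatures, and each takes time polynomial in $K$ and the input size. $\square$
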